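# Counting and Locating Inflection Points by Penalized Change of Curvature in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The "Wp" smoother of Mächler (1995) fits curves with $f''(x)=\pm(x-w_1)\cdots(x-w_m)e^{h(x)}$ and penalizes $\int h'^2$. The number $m$ has to be supplied, and the penalty was built so as not to charge for it.

We show that the penalty nevertheless determines $m$. Let the true curve have this form, with equidistant design and Gaussian errors. Minimize the criterion over all $m$ up to a fixed bound, adding no term for $m$. With high probability, the fit has exactly the true number of zeros of $f''$, counted with multiplicity. For simple zeros, this holds simultaneously for all smoothing parameters between the orders $n^{-1/7}(\log n)^{8/7}$ and $n$. With a smoothing parameter suited to each task, the fit counts and locates the zeros optimally up to logarithmic factors, and attains the local minimax risk up to a constant. The zeros need not be separated.

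At the risk-optimal order of smoothing, the bound on $m$ may grow like a small multiple of $(n/\log n)^{1/5}$, while at a large multiple of $n^{1/5}$ the selection fails. Corresponding results hold for the zeros of any derivative.

*AMS subject classifications.* Primary 62G08; secondary 62C20, 62G20, 41A29.
*Key words and phrases.* Inflection point; Roughness penalty; Order selection; Local bandwidth; Minimax risk.

## 1 Introduction

A fitted curve is usually read through its shape, for instance through the number of times it changes from convex to concave. Smoothers tuned for small squared error can get this number wrong (Mammen, Marron and Fisher, 1992; Riedel, 1997), and smoothing harder flattens the peaks.

Following an idea of Hampel, Mächler (1995) proposed to factor the inflection points out of $f''$ and to penalize the relative change of what remains. He derived the differential equation of the resulting "Wp" smoother, and regarded the number of inflection points as its main smoothing parameter. That paper gives neither an error bound nor a rule for choosing this number, and we know of none published since. We prove that the criterion makes the choice by itself.

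A heuristic example shows why. Take $f''\equiv1$, $n$ observations and penalty weight $\lambda$. Let a competitor have two extra inflection points near $z$, and agree with $f$ outside an interval of length $t$. Away from $z$, its exponential factor must cancel $(x-z)^2$, which costs about $\lambda/t$. Near $z$, its lack of fit costs about $nt^5$. The sum is at least of order $\lambda^{5/6}n^{1/6}$, whatever $t$ is.

There are two obstacles to a proof. Fitting noise along the whole curve lowers the criterion by about $(n/\lambda)^{1/6}$, which can exceed this cost. The comparison therefore has to be local. But the penalty is not local, since removing one zero changes the exponential factor everywhere.

**The Estimator.** We observe

$$y_i=f(x_i)+\varepsilon_i,\qquad x_i=i/n,\qquad \varepsilon_i\sim N(0,1)\text{ independently},\qquad i=1,\dots,n, \tag{1}$$

with $n\ge3$. For error variance $\sigma^2$, replace $f$ by $f/\sigma$ and $\lambda$ by $\lambda/\sigma^2$ in what follows.

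Fix $\nu\ge1$. Let $\mathcal W_m$ consist of the $g\in C^\nu[0,1]$ with

$$g^{(\nu)}=\pm p_g\,e^{h_g},\qquad p_g(x)=\prod_{j=1}^m(x-w_j(g)),\qquad R[g]=\int_0^1h_g'^2<\infty, \tag{2}$$

where $0\le w_1(g)\le\dots\le w_m(g)\le1$ and $h_g$ is absolutely continuous. The representation is unique, and we write $m(g)=m$. Zeros are always counted with multiplicity. The case $\nu=2$ concerns inflection points and $\nu=1$ concerns local extrema. The classes contain every $g\in C^{\nu+2}$ for which $g^{(\nu)}$ has only simple zeros, and every real analytic $g$ with $g^{(\nu)}\not\equiv0$.

Put $\mathcal W_{\le M}=\bigcup_{m\le M}\mathcal W_m$ and

$$J_\lambda[g]=\sum_{i=1}^n(y_i-g(x_i))^2+\lambda R[g]. \tag{3}$$

A *Wp estimate* is any $\hat f\in\mathcal W_{\le M}$ with $J_\lambda[\hat f]\le\inf_{\mathcal W_{\le M}}J_\lambda+1$. The tolerance avoids questions of existence. Where expectations occur, $\hat f$ is chosen measurably.

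**Results.** Let $f\in\mathcal W_{\le M}$. Theorem 1 is a finite sample result, with constants that depend only on $\nu$ and $M$. Under a condition on an explicit local bandwidth, it shows that $m(\hat f)=m(f)$ and bounds the errors of the zeros and of the curve at every point. For $\nu=2$ we obtain the following.

- For fixed $f$ with simple zeros of $f''$, the count is correct simultaneously for $Cn^{-1/7}(\log n)^{8/7}\le\lambda\le cn$. Any data-driven choice of $\lambda$ in this range is therefore covered.
- Given a bound on $R[f]$, and apart from a mild upper bound on $|f''|$, the signal needed for a correct count is within a factor $\log n$ of what any procedure needs.
- A cluster of $r$ zeros is located at the minimax rate $n^{-(2r+1)/(4r(r+3))}$, up to a logarithmic factor.
- The local minimax squared risk at $f$, under a roughness bound $B$, has order $B^{1/7}(n^{-1}\int|f''|^{1/3})^{6/7}$. A Wp estimate attains it.

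The last three statements use different values of $\lambda$. Theorem 8 determines, up to a logarithmic factor, how fast $M$ may grow when $\lambda$ has the risk-optimal order.

**Earlier Work.** Mammen (1991) studied least squares when a derivative has a given number of sign changes. Ramsay (1998) used the penalty (2) with $\nu=1$, $m=0$ for monotone smoothing.

The closest work on an unknown number of inflection points is Riedel (1997). He estimates them with an oversmoothed pilot and then fits a constrained spline, which attains the optimal rate. He assumes simple zeros, and his proof does not exclude spurious ones in the final fit. He also proposes a single criterion with a penalty on the number, and conjectures that it selects consistently. We prove consistency for a different criterion, which has no such penalty.

Multiscale methods give lower confidence bounds for the number of features, and recover fixed, separated sign changes (Davies and Kovac, 2001; Dümbgen and Spokoiny, 2001; Davies, Kovac and Meise, 2009; Schmidt-Hieber, Munk and Dümbgen, 2013). Upper confidence bounds are impossible without assumptions (Donoho, 1988). Corollary 5 shows when a bound on $R[f]$ is a sufficient assumption.

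Davies, Kovac and Meise (2009) and Feng et al. (2022) locate a simple inflection point at the rate $(\log n/n)^{1/7}$. Our exponent $3/16$ is larger because (2) implies more smoothness at the zeros than they assume.

Our proofs borrow adaptive dyadic partitions from Birman and Solomyak (1967), and union bounds over partitions from Barron, Birgé and Massart (1999). Gluing across a layer of small energy is a standard variational device; compare Widman (1971). The lower bound for clusters resembles moment matching for mixtures (Heinrich and Kahn, 2018).

Section 2 proves the local theorem and its consequences, with matching lower bounds. Section 3 treats growing $M$. Two lemmas are proved in the appendices.

## 2 Local Bandwidth and Local Error Bounds

For $I\subset[0,1]$, write

$$\langle f,g\rangle_I=\sum_{x_i\in I}f(x_i)g(x_i),\qquad \|g\|_I^2=\langle g,g\rangle_I,\qquad |g|_I=\sup_I|g|.$$

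We regard $y$ and $\varepsilon$ as functions on the design. For $I=[0,1]$ we write $\langle f,g\rangle$, $\|g\|$ and $|g|_\infty$. The length of an interval is $|I|$. The constants $c,C>0$ may change from line to line, and $\asymp$ means equality up to such constants.

Given $f\in\mathcal W_{m_0}$, let $F(x,d)$ be the maximum of $|f^{(\nu)}|$ on $[x-d,x+d]\cap[0,1]$. The *local bandwidth* $b_\lambda(x)$ is the unique solution $b>0$ of

$$n\,b^{2\nu+2}F(x,b)^2=\lambda. \tag{4}$$

For $\nu=2$ it is narrow where the curvature is large, and wide at inflection points.

**Theorem 1.** *Given $\nu,M\ge1$, there are $c_0,C_0>0$ with the following property. Let (1) hold with $f\in\mathcal W_{m_0}$, $m_0\le M$. Let $B\ge\max(1,R[f])$, $u\ge\log n$ and $\Theta=\lambda B+u$. Call $\lambda\in(0,n]$ admissible if*

$$C_0/n\le b_\lambda(x)\le c_0\lambda/\Theta\qquad\forall x\in[0,1]. \tag{5}$$

*With probability at least $1-e^{-u}$, the following hold for all admissible $\lambda$ and all $g\in\mathcal W_{\le M}$ with $J_\lambda[g]\le\inf_{\mathcal W_{m_0}}J_\lambda+u$.*

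(i) *Number: $m(g)=m_0$.*

(ii) *Locations: let $b_j=b_\lambda(w_j(f))$, and let $r_j$ be the number of zeros of $p_f$ within distance $C_0b_j$ of $w_j(f)$. Then*

$$|w_j(g)-w_j(f)|\le C_0\,b_j\,(b_j\Theta/\lambda)^{1/(2r_j)}.$$

(iii) *Pointwise error: for $x\in[0,1]$ and $0\le i\le\nu$,*

$$|g^{(i)}(x)-f^{(i)}(x)|\le C_0\Big(\frac{\Theta}{n\,b_\lambda(x)^{2i+1}}\Big)^{1/2}.$$

The theorem covers every Wp estimate, as well as the original smoother with $m=m_0$ prescribed.

Its proof rests on two lemmas about the quantities

$$E_g(I)=\|g-f\|_I^2+\lambda\int_I(h_g'^2+h_f'^2),\qquad \psi=\frac{p_g'}{p_g}-\frac{p_f'}{p_f},$$

$$D_\lambda(f,I)=(n/\lambda)^{1/(2\nu+2)}\int_I|f^{(\nu)}|^{1/(\nu+1)}.$$

We call $E_g$ the *energy*, and omit $I$ when $I=[0,1]$. The first lemma, proved in Appendix A, bounds the noise by the energy. The second, proved in Appendix B, shows that small energy forces the polynomial factors to be close even in the complex plane.

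**Lemma 2 (Noise).** *Fix any $f\in\mathcal W_{m_0}$ with $m_0\le n$, an interval $I\subset[0,1]$ and $u>0$. With probability at least $1-e^{-u}$, for all $\lambda\in(0,n]$, $m\le n$ and $g\in\mathcal W_m$,*

$$2|\langle\varepsilon,g-f\rangle_I|\le\tfrac14E_g(I)+C\{D_\lambda(f,I)+|I|/\lambda+(m+m_0+1)\log n+u\},$$

*where $C$ depends only on $\nu$.*

**Lemma 3 (Comparison with polynomials).** *Let $f,g\in\mathcal W_{\le M}$ and $\gamma\ge1$, and let $I\subset[0,1]$ be an interval of length $t$. Put $A=|f^{(\nu)}|_I$ and $\eta=(tE_g(I)/\lambda)^{1/2}$. Assume $nt^{2\nu+2}A^2\ge\lambda/\gamma$. There are $c,C$, depending only on $\nu,M,\gamma$, such that $nt\ge C$ and $\eta\le c$ imply the following.*

(i) *$|(g-f)^{(i)}|_I\le C\eta At^{\nu-i}$ for $0\le i\le\nu$.*

(ii) *There are nonzero multiples $P$ of $p_f$ and $Q$ of $p_g$ such that, for all $\zeta\in\mathbb C$ within distance $t$ of $I$,*

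$$|Q(\zeta)-P(\zeta)|\le C\eta A,\qquad |P(\zeta)|\ge cA\prod_j\min\big(1,|\zeta-w_j(f)|/t\big).$$

(iii) *If such a $\zeta$ has distance at least $t/\gamma$ from all zeros of $p_f$, then $p_g(\zeta)\ne0$ and $|\psi(\zeta)|\le C\eta/t$.*

**Proof of Theorem 1:** We show that every interval of the length of the local bandwidth has energy $O(\Theta)$. If some do not, we replace $g$ by $f$ on all of them at once, and obtain a better curve in $\mathcal W_{m_0}$.

The constants $c,C$ depend only on $\nu$ and $M$. Four further constants $\theta,\Lambda,L,C_1$ are fixed in this order in Step 5, and until then $c,C$ do not depend on them. Afterwards $c_0$ is chosen small and $C_0$ large.

*Step 1: Windows.* Let $b$ be the local bandwidth for $\lambda$ rounded up to an integer power of 2. Then $b_\lambda\le b\le2b_\lambda$, so $b\le2c_0/B$. Since $F(x',d+|x-x'|)\ge F(x,d)$, the function $b$ is 1-Lipschitz.

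Define the distance $\rho(x,x')=|\int_x^{x'}ds/b(s)|$. Then $\log b$ is 1-Lipschitz for $\rho$. Divide $[0,1]$ into *windows* of a common $\rho$-length between $1/2$ and $1$. A window $K$ has $|K|\asymp b(x)$ for all $x\in K$, and adjacent windows have comparable lengths.

On an interval of length at most $2/B$, the oscillation of $h_f$ is at most $\sqrt2$. As $p_f$ has degree at most $M$, this gives for subintervals of $[0,1]$

$$I\subset I',\quad |I'|\le\min(\gamma|I|,2/B)\quad\Longrightarrow\quad|f^{(\nu)}|_{I'}\le C_\gamma|f^{(\nu)}|_I. \tag{6}$$

By (4) and (6), an interval $I$ of length $t\asymp b(x)$, with $x\in I$, satisfies

$$|f^{(\nu)}|_I\asymp(\lambda/n)^{1/2}t^{-\nu-1}. \tag{7}$$

Hence Lemma 3 applies to such intervals whenever $\eta$ is small.

Call a window *regular* if neither it nor a neighbour contains a zero of $p_f$. A regular window $K$ of length $t$ has distance at least $ct$ from these zeros. Therefore

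$$|f^{(\nu)}(x)|\asymp(\lambda/n)^{1/2}t^{-\nu-1}\quad(x\in K),\qquad \int_K\big(f^{(\nu+1)}/f^{(\nu)}\big)^2\le C/t. \tag{8}$$

If $|x-z|\le\Lambda b(z)$, then (6) gives $F(x,b(z))\le C_\Lambda F(z,b(z))$, and so $b(x)\ge c_\Lambda b(z)$. Thus, for $L$ large in terms of $\Lambda$,

$$\rho(x,z)\ge L/4\quad\Longrightarrow\quad|x-z|\ge\Lambda b(z). \tag{9}$$

Admissible values of $\lambda$ lie in $[1/n,n]$. They produce at most $C\log n$ nonrandom systems of at most $n$ windows each. For each window, $D_\lambda(f,K)\le2$ by (4), and $|K|/\lambda\le C$ by (5). Lemma 2 and a union bound give an event of probability at least $1-e^{-u}$ on which

$$2|\langle\varepsilon,g-f\rangle_K|\le\tfrac14E_g(K)+Cu \tag{10}$$

for all admissible $\lambda$, all their windows and all $g\in\mathcal W_{\le M}$. The rest of the proof is deterministic. Fix $\lambda$ and $g$ as in the theorem.

*Step 2: Groups of zeros.* Let $Z$ be the set of zeros of $p_fp_g$. Split it into groups by cutting at every gap of $\rho$-length greater than 1. For a group $G$, pick $z_G\in G$ and put

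$$I_G=\{x:\rho(x,G)\le\tfrac12\},\qquad t_G=|I_G|\asymp b(z_G),\qquad\eta_G=(t_GE_g(I_G)/\lambda)^{1/2}.$$

The other groups have distance at least $2c't_G$ from the convex hull of $G$, for a constant $c'\le1/2$. Let $\Gamma_G\subset\mathbb C$ be the curve at distance $c't_G$ from this hull. Then

$$|\psi|\le C\eta_G/t_G\quad\text{on }\Gamma_G. \tag{11}$$

For small $\eta_G$ this is Lemma 3(iii). Otherwise it follows from the trivial bound $|\psi|\le2M/(c't_G)$.

Write $\psi=\sum_G\psi_G$, where $\psi_G$ collects the partial fractions with poles in $G$. Outside $\Gamma_G$ we have $\psi_G(x)=(2\pi i)^{-1}\oint_{\Gamma_G}\psi(\zeta)(x-\zeta)^{-1}d\zeta$. Consequently

$$|\psi_G(x)|+|x-z_G|\,|\psi_G'(x)|\le\frac{C\eta_G}{|x-z_G|}\qquad\text{if }|x-z_G|\ge4t_G. \tag{12}$$

*Step 3: A layer of small energy.* Call a window *heavy* if $E_g(K)>C_1\Theta$. Suppose that there are $s\ge1$ heavy windows.

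Let $S_0$ be the union of the heavy windows and the windows containing a zero of $p_f$. Obtain $S_{j+1}$ from $S_j$ by adding all adjacent windows. Then $E_g(S_0)>sC_1\Theta$, and $S_{2L}$ has at most $CLs$ windows. The added windows are not heavy, so $E_g(S_{2L})\le CL\,E_g(S_L)$.

Take $L\ge3$ with $(1+\theta)^L>CL$. Some $j\in\{L,\dots,2L-1\}$ must then satisfy $E_g(S_{j+1})\le(1+\theta)E_g(S_j)$. With

$$S=S_{j+1},\qquad T=S_{j+1}\setminus S_j,\qquad O=[0,1]\setminus S,$$

we have

$$E_g(T)\le\theta E_g(S). \tag{13}$$

*Step 4: The competitor.* Choose a smooth $\chi:[0,1]\to[0,1]$ that is 0 on $S_j$ and 1 on $O$, with $|\chi^{(i)}|_K\le C|K|^{-i}$ for $i\le\nu+1$ on each window $K\subset T$. Put

$$\tilde g=f+\chi\,(g-f).$$

Consider a window $K$ outside $S_1$, of length $t$. It is regular and not heavy, so $\eta_K=(tE_g(K)/\lambda)^{1/2}\le(CC_1c_0)^{1/2}$ is small. By Lemma 3 and (8), $p_g$ has no zero in $K$, and

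$$|g^{(\nu)}/f^{(\nu)}-1|_K\le C\eta_K,\qquad\lambda\int_K\psi^2\le CE_g(K). \tag{14}$$

In particular $Z\subset S_1$. On $K$, Leibniz' rule gives

$$\omega:=\frac{\tilde g^{(\nu)}}{f^{(\nu)}}-1=\chi\Big(\frac{g^{(\nu)}}{f^{(\nu)}}-1\Big)+\sum_{i=1}^\nu\binom\nu i\chi^{(i)}\frac{(g-f)^{(\nu-i)}}{f^{(\nu)}}.$$

The logarithmic derivative of $g^{(\nu)}/f^{(\nu)}$ is $h_g'-h_f'+\psi$. Hence Lemma 3(i) yields $|\omega|\le C\eta_K\le1/2$ and

$$|\omega'|\le C|h_g'-h_f'+\psi|+C\eta_K\big(1/t+|f^{(\nu+1)}/f^{(\nu)}|\big).$$

By (8) and (14), $\lambda\int_K\omega'^2\le CE_g(K)$.

Let $v=0$ on $S_j$ and $v=\log(1+\omega)$ elsewhere. We have shown that $\tilde g\in\mathcal W_{m_0}$, with $p_{\tilde g}=p_f$ and $h_{\tilde g}=h_f+v$. Moreover,

$$|v(x)|^2\le CC_1\Theta\,b(x)/\lambda,\qquad\lambda\int_Tv'^2\le CE_g(T),\qquad E_{\tilde g}(S)\le CE_g(T)+3\lambda B. \tag{15}$$

*Step 5: Comparison.* On $O$ the curves $g$ and $\tilde g$ agree, but their penalties differ, because $h_g'=h_{\tilde g}'-\psi$ there. On $O$,

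$$h_g'^2-h_{\tilde g}'^2=\psi^2-2\psi h_f'-2\psi v'\ge-h_f'^2-2\psi v'.$$

Apply (10) to both $g$ and $\tilde g$ on each window of $S$. This gives

$$J_\lambda[g]-J_\lambda[\tilde g]\ge\tfrac34E_g(S)-\tfrac54E_{\tilde g}(S)-CLsu-\lambda B-2\lambda\Big|\int_O\psi v'\Big|. \tag{16}$$

By (14) and (15), $\lambda|\int_T\psi v'|\le CE_g(T)$. It remains to bound the integral over $O\cup T$, which we integrate by parts. Since $v$ is continuous and vanishes on $S_j$, boundary terms can occur only at 0 and 1.

Points $x\in O\cup T$ have $\rho$-distance at least $L/4$ from $Z$. By (9), $|x-z_G|\ge\Lambda b(z_G)$ for every group. For large $\Lambda$, (12) therefore applies, and $b(x)\le b(z_G)+|x-z_G|\le2|x-z_G|$. By (15), the contribution of $\psi_G$, including its boundary terms, is at most

$$C\lambda\eta_G\Big(\frac{C_1\Theta}{\lambda}\Big)^{1/2}\Big\{(\Lambda b(z_G))^{-1/2}+\int_{\Lambda b(z_G)}^\infty \tau^{-3/2}\,d\tau\Big\}\le C\Big(\frac{E_g(I_G)\,C_1\Theta}{\Lambda}\Big)^{1/2}.$$

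This is at most $C\Lambda^{-1/2}E_g(S)$, because $I_G\subset S$ and $C_1\Theta\le E_g(S)$. There are at most $2M$ groups. Combining (13), (15) and (16), we find

$$u\ge J_\lambda[g]-J_\lambda[\tilde g]\ge\big(\tfrac34-C\theta-C\Lambda^{-1/2}\big)E_g(S)-CLs\Theta.$$

Fix $\theta$ and $\Lambda$ so that the bracket is at least $1/2$. Then fix $L$ as required in (9) and Step 3. The right side is at least $s\Theta(C_1/2-CL)$, which exceeds $u$ for large $C_1$. This contradiction shows that **no window is heavy**.

*Step 6: Conclusions.* Constants may now depend on $C_1$. Statement (iii) follows from Lemma 3(i) and (7), applied to each window.

Each $I_G$ meets a bounded number of windows, so $\eta_G\le\bar\eta:=C(b(z_G)\Theta/\lambda)^{1/2}$. This is small by (5). The integer $(2\pi i)^{-1}\oint_{\Gamma_G}\psi$ is the difference between the numbers of zeros of $p_g$ and $p_f$ in $G$. By (11) it vanishes, which proves (i).

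Let $r\ge1$ be the common number of zeros in $G$, and put $\delta=C_2\bar\eta^{1/r}$. We claim that corresponding zeros in $G$ differ by at most $C\delta t_G$. This is trivial if $\delta\ge c'$.

If $\delta<c'$, take the union of the open discs of radius $\delta t_G$ around the zeros of $p_f$ in $G$. On its boundary, Lemma 3(ii) gives $|P|\ge cA\delta^r>|Q-P|$, provided $C_2$ is large. By Rouché's theorem, $p_f$ and $p_g$ have equally many zeros in each component. The components have diameter at most $2r\delta t_G$, which proves the claim. Since $r\le r_j$ for $w_j(f)\in G$, and $b_j\Theta/\lambda\le1$, statement (ii) follows. ∎

The first consequence is that the shape of the fit hardly depends on $\lambda$.

**Corollary 4 (Range of $\lambda$).** *Fix $f\in\mathcal W_{m_0}$ and $M\ge m_0$. Let $r$ be the largest multiplicity of a zero of $p_f$, with $r=0$ if $m_0=0$. There are $c,C$, depending on $f,\nu,M$, such that for large $n$ the following holds with probability at least $1-1/n$. Every Wp estimate with*

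$$C\log n\,\Big(\frac{\log n}{n}\Big)^{1/(2\nu+1+2r)}\le\lambda\le cn$$

*has $m(\hat f)=m_0$.*

**Proof:** For $d\le1$ we have $cd^r\le F(x,d)\le C$. Hence, for $\lambda\le cn$,

$$c(\lambda/n)^{1/(2\nu+2)}\le b_\lambda(x)\le C(\lambda/n)^{1/(2\nu+2+2r)}. \tag{17}$$

Thus (5) holds in the stated range, with $u=\log n$. ∎

Next we ask when any method can find $m(f)$, given a bound $B$ on the roughness. The answer depends on the signal in the weakest stretch of length about $1/B$,

$$\mathcal I(f,B)=nB^{-(2\nu+1)}\min_xF(x,1/B)^2.$$

**Corollary 5 (Counting).** *Let $f\in\mathcal W_{m_0}$, $m_0\le M$ and $\max(1,R[f])\le B\le n$. With constants depending only on $\nu$ and $M$:*

(i) *If $\mathcal I(f,B)\ge C\log n$ and $B|f^{(\nu)}|_\infty^2\le cn^{2\nu+1}$, then with probability at least $1-1/n$, every Wp estimate with $\lambda=(\log n)/B$ has $m(\hat f)=m_0$.*

(ii) *There is $g\in\mathcal W_{m_0+2}$ with $R[g]\le CB$ such that the two error probabilities of any test between $f$ and $g$ sum to at least $1-C\,\mathcal I(f,B)^{1/2}$.*

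**Proof:** (i): With $u=\log n$, condition (5) reads $C_0/n\le b_\lambda\le c_0/(2B)$. The upper bound follows from the first assumption and (6). The lower bound follows from the second assumption.

(ii): Let $x_0$ minimize $F(x,1/B)$. Within distance $1/B$ of $x_0$, choose $K=[z-d,z+d]\subset[0,1]$ with $d\asymp1/B$, at distance at least $d$ from the zeros of $p_f$. Put $A=|f^{(\nu)}|_K$. Then $|f^{(\nu)}|\ge cA$ on $K$, and $\int_K(f^{(\nu+1)}/f^{(\nu)})^2\le CB$.

Fix a smooth $\varphi$ supported in $[-1,1]$, with $\varphi(0)=1$, $\varphi''(0)<0$, and $0\le\varphi<1$ away from 0. Put $\varphi_\delta(x)=\varphi((x-z)/(\delta d))$ for $\delta<1/2$. Using fixed smooth functions biorthogonal to the monomials, we find a smooth $q$ supported in $[z+d/2,z+d]$ with

$$\int(q-f^{(\nu)}\varphi_\delta)(x-z)^i\,dx=0\quad(0\le i<\nu),\qquad|q|+d|q'|\le C\delta A.$$

Fix $\delta$ so small that $|q|\le|f^{(\nu)}|/2$. Define $g$ by $g^{(\nu)}=f^{(\nu)}(1-\varphi_\delta)+q$ and $g=f$ outside $K$. The moment conditions make this possible.

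Then $p_g=(x-z)^2p_f$ and

$$h_g=h_f+\log\frac{1-\varphi_\delta+q/f^{(\nu)}}{(x-z)^2}.$$

So $R[g]\le CB$, and $\|g-f\|^2\le CnA^2d^{2\nu+1}\le C\,\mathcal I(f,B)$. The total variation distance between the two laws is at most $\|g-f\|/2$. ∎

**Corollary 6 (Locations).** *For $1\le r\le M$, let*

$$\mathcal C_r=\{f\in\mathcal W_r:|h_f|_\infty\le1,\ R[f]\le1\},\qquad\alpha=\frac{2r+1}{4r(\nu+1+r)}.$$

*For large $n$, with constants depending only on $\nu$ and $M$:*

(i) *For each $f\in\mathcal C_r$, with probability at least $1-1/n$, every Wp estimate with $\lambda=\log n$ has $m(\hat f)=r$ and $\max_j|w_j(\hat f)-w_j(f)|\le C(\log n/n)^\alpha$.*

(ii) *Every estimator of the zeros has maximal error at least $cn^{-\alpha}$, with probability at least $1/4$, at some $f\in\mathcal C_r$.*

**Remark:** For fixed $f\in\mathcal W_{\le M}$ and $\lambda=\log n$, Theorem 1(ii) gives the rate in (i) at each zero of multiplicity $r$. For a simple inflection point the exponent is $3/16$.

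**Proof:** (i): A monic polynomial of degree $r$ has supremum norm at least $cd^r$ on any interval of length $d$. So (17) holds uniformly on $\mathcal C_r$. Apply Theorem 1 with $B=1$, $u=\log n$ and $r_j\le r$.

(ii): Put $t=n^{-1/(2\nu+2+2r)}$, $\delta=\kappa t^{1+1/(2r)}=\kappa n^{-\alpha}$ and $s=x-\frac12$. With the Chebyshev polynomial $T_r$, let

$$p=2^{1-r}\delta^rT_r(s/\delta),\qquad\tau=2^{-r}\delta^r.$$

Both $p$ and $p-\tau$ are monic and have $r$ real zeros in $|s|\le\delta$. Their largest zeros differ by at least $c\delta$.

Fix a smooth $\varphi$ supported in $[-1,1]$ with $\varphi^{(\nu)}=1$ on $[-\frac12,\frac12]$. Take $f^{(\nu)}=p$ and $g=f-\tau t^\nu\varphi(s/t)$. Then

$$\frac{g^{(\nu)}}{p-\tau}=1+\frac{\tau\,(1-\varphi^{(\nu)}(s/t))}{p-\tau}.$$

The last term vanishes for $|s|\le t/2$. Elsewhere it is $O(\delta^r|s|^{-r})$, with derivative $O(\delta^r|s|^{-r-1})$. Hence

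$$R[g]\le C\delta^{2r}t^{-2r-1}=C\kappa^{2r},\qquad\|g-f\|^2\le Cn\delta^{2r}t^{2\nu+1}=C\kappa^{2r}.$$

For small $\kappa$, both curves lie in $\mathcal C_r$ and their laws have total variation distance at most $1/2$. This gives (ii). ∎

For the global error, the upper bound needs only Lemma 2.

**Corollary 7 (Risk).** (i) *Let $f$ in (1) be arbitrary, $\lambda\in(0,n]$ and $M\le n$. With $C$ depending only on $\nu$,*

$$\mathbb E\|\hat f-f\|^2\le\inf_{g\in\mathcal W_{\le M}}\big\{3\|g-f\|^2+3\lambda R[g]+CD_\lambda(g)\big\}+C\{1/\lambda+(M+1)\log n\}.$$

(ii) *Fix $M$, $f\in\mathcal W_{\le M}$ and $B\ge\max(1,R[f])$. Put $a=\int_0^1|f^{(\nu)}|^{1/(\nu+1)}$ and*

$$\mathcal U=\{g\in\mathcal W_{\le M}:p_g=p_f,\ |h_g-h_f|_\infty\le1,\ R[g]\le4B\}.$$

*For $n\ge n_0(f,B,\nu,M)$, with constants depending only on $\nu$ and $M$,*

$$\inf_{\tilde f}\sup_{g\in\mathcal U}\mathbb E_g\,n^{-1}\|\tilde f-g\|^2\asymp B^{1/(2\nu+3)}(a/n)^{(2\nu+2)/(2\nu+3)},$$

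*where the infimum is over all estimators. A Wp estimate with $\lambda=n^{1/(2\nu+3)}(a/B)^{(2\nu+2)/(2\nu+3)}$ attains this order.*

**Remark:** Multiplying $f\in\mathcal W_{\le M}$ by a large factor $A$ leaves $R[f]$ unchanged. For fixed $\lambda$, the bound in (i) thus grows at most like $A^{1/(\nu+1)}$. The squared bias of a fixed linear smoother grows like $A^2$ unless it vanishes. This is one precise form of the resistance to "erosion" that Mächler observed.

**Proof:** (i): Fix $g$ within 1 of the infimum. From $J_\lambda[\hat f]\le J_\lambda[g]+1$,

$$\|\hat f-f\|^2+\lambda R[\hat f]\le\|g-f\|^2+\lambda R[g]+2\langle\varepsilon,\hat f-g\rangle+1.$$

Apply Lemma 2 with $g$ as the fixed function. Use $\|\hat f-g\|^2\le2\|\hat f-f\|^2+2\|g-f\|^2$, rearrange, and integrate the tail bound over $u$.

(ii): The stated $\lambda$ solves $D_\lambda(f)=\lambda B$, and the claimed order is $\lambda B/n$. The upper bound follows from (i), since $D_\lambda(g)\le CD_\lambda(f)$ on $\mathcal U$.

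For large $n$, this $\lambda$ is admissible with $u=\log n$, by (17). Let $N$ be the number of its regular windows. They have $D_\lambda(f,K)\asymp1$ by (8), and the at most $3M$ other windows have $D_\lambda(f,K)\le2$. So $N\asymp\lambda B$.

Fix a smooth $\varphi\not\equiv0$ supported in $(0,1)$. For regular $K$, put

$$\varphi_K(x)=(n|K|)^{-1/2}\varphi\big((x-\inf K)/|K|\big),$$

so that $\|\varphi_K\|\asymp1$. Consider the $2^N$ curves $g=f+\kappa\sum_K\pm\varphi_K$. By (8), $\omega=g^{(\nu)}/f^{(\nu)}-1$ satisfies

$$|\omega|_K\le C\kappa(|K|/\lambda)^{1/2},\qquad\int_K\omega'^2\le C\kappa^2/\lambda.$$

Hence $R[g]\le2B+C\kappa^2N/\lambda$, and all these curves lie in $\mathcal U$ for a small constant $\kappa$. They form a hypercube with $N$ orthogonal edges of length $\asymp1$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives risk at least $cN/n$. ∎

## 3 A Growing Bound on the Number of Zeros

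So far $M$ was fixed. Some bound is needed, because $R[g]=0$ whenever $g^{(\nu)}$ is a polynomial with all its zeros in $[0,1]$. We now show that, up to a logarithmic factor, the selection works until such polynomials become competitive.

Throughout this section, $f\in\mathcal W_{m_0}$ and $\lambda_0>0$ are fixed, and

$$\lambda=\lambda_0n^{1/(2\nu+3)},\qquad M_n=(n/\log n)^{1/(2\nu+1)}.$$

Constants may depend on $f,\nu,\lambda_0$, but not on $M$.

**Theorem 8.** *There are $c,C>0$ such that the following hold with probability tending to one.*

(i) *If $m_0\le M\le cM_n$, every Wp estimate has $m(\hat f)=m_0$.*

(ii) *If $M\ge Cn^{1/(2\nu+1)}$, every Wp estimate has $m(\hat f)>cM_n$.*

The constants in Lemma 3 deteriorate with the degree. For many zeros we use instead that $\log|p_g|$ is concave between them.

**Lemma 9.** *There are $c>0$ and $m_1$ such that, for large $n$, all $m_1\le m\le M_n$ and all $g\in\mathcal W_m$,*

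$$E_g\ge c\min\{\lambda m^2,\ \lambda^2,\ nm^{-2\nu}\}.$$

**Proof:** Fix a closed interval $I_0$ on which $f^{(\nu)}\ne0$. Let $K\subset I_0$ be an open interval of length $t\ge C/n$ that contains no zero of $p_g$. Suppose that $\sum_j(x-w_j(g))^{-2}\ge\kappa/t^2$ on $K$, with $\kappa\ge1$. We claim that

$$R[g]\ge c\kappa^2/t-C\qquad\text{or}\qquad\|g-f\|_K^2\ge cnt^{2\nu+1}. \tag{18}$$

Write $\log|g^{(\nu)}/f^{(\nu)}|=\Phi+v$. Here $v$ is $h_g-\log|f^{(\nu)}|$ minus its value at the centre of $K$, and $\Phi$ is $\log|p_g|$ plus a constant. Then $\Phi''\le-\kappa/t^2$.

Choose one point in each of the first, third and last fifths of $K$. At the middle point, $\Phi$ exceeds the chord through the other two by at least $\kappa/50$. Consequently $|\Phi|\ge\kappa/100$ throughout at least one of these fifths.

If $|v|_K>\kappa/200$, then $\int_Kv'^2\ge c\kappa^2/t$. This gives the first alternative, since $\int_Kv'^2\le2R[g]+C$. Otherwise $|\Phi+v|\ge1/200$ on that fifth, so $|g^{(\nu)}-f^{(\nu)}|\ge c$ there. Inequality (20) of Appendix A then gives the second alternative.

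If $p_g$ has no zero inside $I_0$, apply (18) to the interior of $I_0$ with $\kappa=|I_0|^2m$. For large $m_1$ it gives $E_g\ge c\min(\lambda m^2,n)$.

Otherwise the zeros cut $I_0$ into at most $m+1$ gaps, each with a zero at one end. If a gap is longer than $1/\lambda$, apply (18) with $\kappa=1$ to its piece of length $1/\lambda$ next to a zero. Since $n\lambda^{-2\nu-1}\asymp\lambda^2$, either alternative gives $E_g\ge c\lambda^2$.

If no gap is that long, apply (18) with $\kappa=1$ to all gaps of length at least $|I_0|/(2m+2)$. These cover at least half of $I_0$. If the first alternative holds for one of them, then $E_g\ge c\lambda^2$. If not, summation gives $E_g\ge cnm^{-2\nu}$. ∎

**Proof of Theorem 8:** Apply Lemma 2 with $I=[0,1]$ and $u=\log n$, and note that $D_\lambda(f)\asymp\lambda$. With probability tending to one, all $g\in\mathcal W_m$, $m\le n$, satisfy

$$J_\lambda[g]-J_\lambda[f]=E_g-2\lambda R[f]-2\langle\varepsilon,g-f\rangle\ge\tfrac34E_g-C(\lambda+m\log n). \tag{19}$$

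We have

$$\log n=o(\lambda),\qquad\lambda=o(M_n),\qquad M_n\log n=o(\lambda^2),\qquad nM_n^{-2\nu}=M_n\log n.$$

By Lemma 9, the right side of (19) therefore exceeds 1 for $m_1\le m\le cM_n$, if $m_1\ge m_0$ is large and $c$ is small.

(i): Every Wp estimate thus lies in $\mathcal W_{\le m_1}$. Apply Theorem 1 with $m_1$ in place of $M$. Our $\lambda$ is admissible by (17).

(ii): By the above, $J_\lambda[g]\ge\|\varepsilon\|^2-C\lambda$ whenever $m(g)\le cM_n$. Put $k=\lfloor n^{1/(2\nu+1)}\rfloor$, so that $\lambda=o(k)$. It suffices to find $g$ with $m(g)\le Ck$ and $J_\lambda[g]\le\|\varepsilon\|^2-ck$.

Fix a smooth $\varphi\not\equiv0$ supported in $(0,1)$. Put $\varphi_j(x)=k^{-\nu}\varphi(kx-j)$ for $0\le j<k$, so that $\|\varphi_j\|\asymp1$. Let

$$f_1=f+\kappa\sum_j\operatorname{sign}\langle\varepsilon,\varphi_j\rangle\,\varphi_j.$$

Then $|f_1^{(\nu)}|_\infty\le C$. For a small constant $\kappa$, the law of large numbers gives $\|y-f_1\|^2\le\|\varepsilon\|^2-c_1k$ with probability tending to one.

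We use the following consequence of the theorem of Gopengauz (1967). For $f_1\in C^\nu[0,1]$ and $N\ge N_0(\nu)$, there is a polynomial $q$ of degree less than $N$ with

$$|(f_1-q)^{(i)}|_\infty\le C_\nu N^{i-\nu}|f_1^{(\nu)}|_\infty,\qquad0\le i\le\nu.$$

In particular $|q^{(\nu)}|_\infty<C_2$ for a constant $C_2$.

A primitive of $T_N$ is $T_{N+1}/(2N+2)-T_{N-1}/(2N-2)$. Iterating this gives a polynomial $\tau$ with $\tau^{(\nu)}(x)=T_N(2x-1)$ and $|\tau|_\infty\le CN^{-\nu}$. Put $g=q+C_2\tau$. Then $g^{(\nu)}$ has degree $N$ and alternates in sign at the $N+1$ extreme points of $T_N(2x-1)$. Hence

$$g\in\mathcal W_N,\qquad R[g]=0,\qquad\|g-f_1\|^2\le Ck(k/N)^{2\nu}.$$

Take $N=C_3k$ with a large integer $C_3$. The function $g-f_1$ lies in the span of $f$, the $\varphi_j$ and the polynomials of degree at most $N+\nu$. This space is nonrandom and has dimension at most $3N$. With probability tending to one, the projection of $\varepsilon$ on it has squared norm at most $4N$. Also $\|f_1-f\|^2\le Ck$. Expanding the square, we get

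$$J_\lambda[g]\le\|y-f_1\|^2+CN^{1/2}\|g-f_1\|\le\|\varepsilon\|^2-c_1k+Ck\,C_3^{1/2-\nu}.$$

A large $C_3$ completes the proof. ∎

## 4 Summary

When the true curve has the form (2), the Wp criterion needs only an upper bound on the number of inflection points, and this bound may be generous. The criterion then finds the exact number of zeros over a wide range of $\lambda$. Its local errors are governed by the bandwidth (4). For suitable $\lambda$, the global error is locally minimax up to a constant, and counting and location are optimal up to logarithmic factors.

The results concern global near-minimizers, squared loss, Gaussian errors, equidistant design and the first-order penalty $\int h'^2$. We have not treated Mächler's robust losses and higher-order penalties, or the computation of a global minimizer. We do not claim that the lower end of the range in Corollary 4 is sharp.

## Appendix A  The Noise Bound

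Constants here depend only on $\nu$. We first note that, for an interval $K$ and $\varphi\in C^\nu$,

$$n|K|\ge4(\nu+1),\quad|\varphi^{(\nu)}|\ge a\text{ on }K\quad\Longrightarrow\quad\|\varphi\|_K^2\ge cna^2|K|^{2\nu+1}. \tag{20}$$

Indeed, $K$ contains $q\asymp n|K|$ disjoint progressions of $\nu+1$ design points with step $q/n$. On each of them, the $\nu$-th difference of $\varphi$ has modulus at least $a(q/n)^\nu$. So each contributes at least $ca^2(q/n)^{2\nu}$ to the sum of squares.

**Proof of Lemma 2:** Write $E=E_g(I)$ and $X=|I|E/\lambda$. Put

$$\Omega(x)=\sum_z(|x-z|+1/n)^{-1},$$

where $z$ runs over the zeros of $p_fp_g$.

*The partition.* Call an interval $K$ *small* if $n|K|<4(\nu+1)$. Starting with $I$, halve every cell $K$ that is not small and satisfies one of

$$\text{(a) }|K|\,|\Omega|_K>\tfrac14,\qquad\text{(b) }|K|\int_K(h_g'^2+h_f'^2)>1,\qquad\text{(c) }n|K|^{2\nu+2}|g^{(\nu)}|_K^2>\lambda.$$

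We claim that the number $k$ of final cells satisfies

$$k\le C\{1+D_\lambda(f,I)+(m+m_0)\log n+X^{1/2}\}. \tag{21}$$

It suffices to count the halved cells.

The halved cells satisfying (a) form a rooted subtree. Their children outside this subtree are disjoint and outnumber them. Since $|\Omega'|\le\Omega^2$, the function $1/\Omega$ is 1-Lipschitz. On each such child $K$ we thus have $1/\Omega\le10|K|$, so $\int_K\Omega\ge1/10$. The count is at most $10\int_0^1\Omega\le C(m+m_0)\log n$.

Among the cells of length $2^{-j}|I|$, at most $\min(2^j,2^{-j}X)$ satisfy (b). The sum over $j$ is at most $CX^{1/2}$.

Now let $K$ be a cell that is not small and satisfies neither (a) nor (b). All zeros have distance at least $3|K|$ from it. The oscillations of $\log|p_f|$ and $\log|p_g|$ on $K$ are at most $1/3$, and those of $h_f$ and $h_g$ are at most 1. So $|f^{(\nu)}|$ and $|g^{(\nu)}|$ each vary by a factor less than 4 on $K$. Suppose that (c) holds, and put $a=|g^{(\nu)}|_K$. There are two cases.

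If $|f^{(\nu)}|_K\ge a/8$, then $1/|K|\le C(nf^{(\nu)}(x)^2/\lambda)^{1/(2\nu+2)}$ for all $x\in K$. The sum of $1/|K|$ over such cells containing $x$ is dominated by a geometric series and obeys the same bound. Integration over $x$ shows that there are at most $CD_\lambda(f,I)$ such cells.

If $|f^{(\nu)}|_K<a/8$, then $|(g-f)^{(\nu)}|\ge a/8$ on $K$. By (20) and (c), $\|g-f\|_K^2\ge c\lambda/|K|$. Counting by levels as for (b) gives at most $CX^{1/2}$ such cells. This proves (21).

*A linear approximation.* Round the zeros of $p_g$ to multiples of $n^{-4}$, and call the resulting polynomial $\tilde p$. Let $V$ be the space of functions on the design points in $I$ spanned by

- $f$;
- all functions supported on a small final cell;
- all functions supported on one other final cell whose $\nu$-th derivative there is a multiple of $\tilde p$.

Then $\dim V\le Ck$.

Let $K$ be a final cell that is not small. It satisfies none of (a), (b), (c). The oscillation of $\log|p_g/\tilde p|$ on $K$ is at most $mn^{-3}\le n^{-2}$. Choose $c_K$ with $c_K\tilde p=g^{(\nu)}$ at the left end of $K$. Let $r$ be the $\nu$-fold integral of $g^{(\nu)}-c_K\tilde p$ from that end. On small cells put $r=0$. Then $g-r\in V$, and

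$$|r^{(\nu)}|_K\le C|g^{(\nu)}|_K\Big\{\Big(|K|\int_Kh_g'^2\Big)^{1/2}+n^{-2}\Big\}.$$

Put $\beta_K^2=n|K|^{2\nu+1}|r^{(\nu)}|_K^2$. Since (c) fails and $\lambda\le n$,

$$\|r\|_I^2\le C\sum_K\beta_K^2\le C\sum_K\Big(\lambda\int_Kh_g'^2+\frac{\lambda}{n^4|K|}\Big)\le C(E+1). \tag{22}$$

Here and below, sums run over the final cells that are not small.

*The noise.* Define

$$\Sigma_K(s)=\sum_{x_i\in K,\ x_i>s}\varepsilon_i\frac{(x_i-s)^{\nu-1}}{(\nu-1)!},\qquad\xi_K^2=\frac{1}{n|K|^{2\nu}}\int_K\Sigma_K^2.$$

Taylor's formula gives $|\langle\varepsilon,r\rangle_K|=|\int_Kr^{(\nu)}\Sigma_K|\le\beta_K\xi_K$. Let $\Pi_V$ be the orthogonal projection on $V$, and put

$$Y=\|\Pi_V\varepsilon\|_I^2+\sum_K\xi_K^2.$$

Since $g-r-f\in V$, the Cauchy–Schwarz inequality and (22) give

$$|\langle\varepsilon,g-f\rangle_I|\le CY^{1/2}(E+1)^{1/2}. \tag{23}$$

The variable $Y$ depends on $g$ and $\lambda$ only through the partition and $\tilde p$. When these are fixed, $Y$ is a nonnegative quadratic form in $\varepsilon$. Each $\xi_K^2$ has trace at most 2, and different cells involve different errors. So $Y$ has trace at most $Ck$ and operator norm at most 3. It follows that $\mathbb Ee^{Y/12}\le e^{Ck}$.

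There are at most $4^k$ dyadic partitions with $k$ cells, and at most $(n^4+1)^m$ rounded polynomials of degree $m$. By a union bound, with probability at least $1-e^{-u}$,

$$Y\le C\{k+(m+1)\log n+u\}$$

for all of them, for all $k$ and for all $m\le n$. By (23), $2|\langle\varepsilon,g-f\rangle_I|\le E/8+C(Y+1)$. Insert (21), and use $CX^{1/2}\le E/8+C'|I|/\lambda$. ∎

## Appendix B  Comparison with Polynomials

Let $U$ be a polynomial of degree at most $M+\nu$, and $I$ an interval of length $t$. Markov's inequality and Taylor expansion give

$$|U^{(i)}(\zeta)|\le Ct^{-i}|U|_I\qquad\text{for }\zeta\in\mathbb C\text{ within distance }t\text{ of }I. \tag{24}$$

In particular $|U|\ge|U|_I/2$ on a subinterval of length $ct$. If $nt\ge C$, this implies

$$|U|_I\le C(nt)^{-1/2}\|U\|_I. \tag{25}$$

**Proof of Lemma 3:** Fix $x_0\in I$. Put $P=\pm e^{h_f(x_0)}p_f$ and $Q=\pm e^{h_g(x_0)}p_g$, with the signs from (2). The oscillations of $h_f$ and $h_g$ on $I$ are at most $\eta\le1$. Hence $|P|_I\asymp A$, and

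$$|f^{(\nu)}-P|_I\le2\eta|P|_I,\qquad|g^{(\nu)}-Q|_I\le2\eta|Q|_I.$$

Put $\Delta=|Q-P|_I$. Let $U$ be the polynomial with $U^{(\nu)}=Q-P$ whose derivatives of order less than $\nu$ agree with those of $g-f$ at $x_0$. Then

$$|(g-f-U)^{(i)}|_I\le C\eta\,t^{\nu-i}(A+\Delta),\qquad0\le i\le\nu. \tag{26}$$

The assumption on $A$ gives

$$(nt)^{-1/2}\|g-f\|_I\le\eta(\lambda/n)^{1/2}/t\le\gamma^{1/2}\eta At^\nu.$$

By (25) and (26), $|U|_I\le C\eta t^\nu(A+\Delta)$. Then (24) gives $\Delta\le C\eta(A+\Delta)$, and so $\Delta\le C\eta A$ for small $\eta$. Statement (i) now follows from (24) and (26).

Applied to $Q-P$, inequality (24) gives

$$|(Q-P)(\zeta)|+t\,|(Q-P)'(\zeta)|\le C\eta A. \tag{27}$$

For $x\in I$ we have $|x-w_j(f)|\le|\zeta-w_j(f)|+2t$. Therefore

$$|P(\zeta)|\ge|P|_I\prod_j\frac{|\zeta-w_j(f)|}{|\zeta-w_j(f)|+2t},$$

which completes (ii).

In the situation of (iii), $|P(\zeta)|\ge cA$ and $|P'(\zeta)/P(\zeta)|\le M\gamma/t$. For small $\eta$, (27) gives $|Q(\zeta)|\ge cA$ as well. The bound on $\psi$ follows from (27) and

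$$\psi=\frac{(Q-P)'-(Q-P)P'/P}{Q}.\qquad∎$$

## References

Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization, *Probability Theory and Related Fields* **113**: 301–413.

Birman, M. S. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, *Mathematics of the USSR-Sbornik* **2**: 295–317.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution, *Annals of Statistics* **29**: 1–65.

Davies, P. L., Kovac, A. and Meise, M. (2009). Nonparametric regression, confidence regions and regularization, *Annals of Statistics* **37**: 2597–2625.

Donoho, D. L. (1988). One-sided inference about functionals of a density, *Annals of Statistics* **16**: 1390–1420.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses, *Annals of Statistics* **29**: 124–152.

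Feng, O. Y., Chen, Y., Han, Q., Carroll, R. J. and Samworth, R. J. (2022). Nonparametric, tuning-free estimation of S-shaped functions, *Journal of the Royal Statistical Society B* **84**: 1324–1352.

Gopengauz, I. E. (1967). A theorem of A. F. Timan on the approximation of functions by polynomials on a finite segment, *Mathematical Notes* **1**: 110–116.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation, *Annals of Statistics* **46**: 2844–2870.

Mächler, M. B. (1995). Variational solution of penalized likelihood problems and smooth curve estimation, *Annals of Statistics* **23**: 1496–1517.

Mammen, E. (1991). Nonparametric regression under qualitative smoothness assumptions, *Annals of Statistics* **19**: 741–759.

Mammen, E., Marron, J. S. and Fisher, N. I. (1992). Some asymptotics for multimodality tests based on kernel density estimates, *Probability Theory and Related Fields* **91**: 115–132.

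Ramsay, J. O. (1998). Estimating smooth monotone functions, *Journal of the Royal Statistical Society B* **60**: 365–375.

Riedel, K. S. (1997). Piecewise convex function estimation: pilot estimators, *Annals of Statistics* **25**: 2592–2606.

Schmidt-Hieber, J., Munk, A. and Dümbgen, L. (2013). Multiscale methods for shape constraints in deconvolution: confidence statements for qualitative features, *Annals of Statistics* **41**: 1299–1328.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.

Widman, K.-O. (1971). Hölder continuity of solutions of elliptic systems, *Manuscripta Mathematica* **5**: 299–308.
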